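# A Short Proof of Sparsity Recovery for Copula Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the sparsity recovery theorem of Han, Zhao and Liu (2013) for the Copula Discriminant Analysis (CODA). The proof consists of one linear identity and one union bound. It inverts no random matrix and uses only classical probability results. It yields sign recovery and the $\ell_\infty$ error bound together, for every sample size, with a single exponential failure term and with the constant 8 in place of 228. The original support recovery inequality follows as stated. So does the original $\ell_\infty$ inequality, except that for weak signals one exponent must carry the margin in the irrepresentable condition. A three dimensional example shows that the printed inequality is false without this factor, and that the factor has the correct order.

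**Keywords:** high dimensional statistics, sparse discriminant analysis, Gaussian copula, rank-based statistics, variable selection

## 1. Introduction

Fisher's linear discriminant rule can break down when there are many more features than observations (Bickel and Levina, 2004). Sparse methods respond by assuming that few features enter the Bayes rule, and a basic question is whether they find those features.

Consider two equally likely Gaussian classes with means $\boldsymbol\mu_0,\boldsymbol\mu_1$ and common covariance $\boldsymbol\Sigma$. The relevant features form the support of $\boldsymbol\Sigma^{-1}(\boldsymbol\mu_1-\boldsymbol\mu_0)$, which Mai et al. (2012) recover by a lasso. The CODA of Han et al. (2013) extends this method to data that are Gaussian after unknown monotone marginal transformations (Lin and Jeon, 2003; Liu et al., 2009). Their main result, Theorem 11, bounds the probability of missing the support and the $\ell_\infty$ estimation error.

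The original proof has three tasks: (1) to show that the active block of a random matrix is invertible; (2) to control the perturbation of its inverse and of the sample irrepresentable matrix; (3) to carry separate tail bounds through the ranks, the projection, the variances and the means.

We remove the first two tasks. All the sampling error is collected in one vector, evaluated at the estimator restricted to the true support. The norm of this vector satisfies a linear inequality in itself. Solving that inequality gives the error bound, the signs and the exclusion of irrelevant features at once.

For the third task, we use a single event on which $O(d^2)$ elementary averages are close to their means. Everything after that is deterministic.

Several ingredients are known. Checking that a restricted minimizer is a global one is the primal-dual witness method (Fuchs, 2005; Wainwright, 2009). Writing the optimality condition around the population matrix is done by Ravikumar et al. (2011) and, for quadratic losses, by Lin et al. (2016). Theorem 1 of the latter paper is the closest precedent for our deterministic lemma. The U-statistic form of Spearman's rho is due to Hoeffding (1948), and it is used for the nonparanormal by Liu et al. (2012) and Xue and Zou (2012). The triangle inequality for the projection is from Han et al. (2013).

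Among related results, Datta and Zou (2017) prove sign consistency for a lasso with the same projection, again by perturbing inverses. Mai and Zou (2015) analyze a different estimator, based on normal scores. Kolar and Liu (2015) obtain a better dependence on the sparsity level for Gaussian data and the sample covariance, by a more elaborate analysis.

Section 2 gives the model and the classical results that we use. Section 3 defines the estimator, Section 4 states the results, and Section 5 discusses them. The proofs are in the appendices.

## 2. Background

For a matrix $\mathbf M$, let $\|\mathbf M\|_{\max}$ be its largest absolute entry, $\|\mathbf M\|_\infty$ its largest absolute row sum, and $\mathbf M_{IJ}$ its submatrix with rows $I$ and columns $J$. Throughout, $Z$ is a standard Gaussian variable with density $\phi$, and $d\ge2$.

### 2.1 The Nonparanormal

We write $\boldsymbol X\sim NPN(\boldsymbol\mu,\boldsymbol\Sigma,f)$ if $X_j=g_j(W_j)$ for $j=1,\dots,d$, where $\boldsymbol W\sim N(\boldsymbol\mu,\boldsymbol\Sigma)$, $\boldsymbol\Sigma\succ0$, and each $g_j=f_j^{-1}$ is strictly increasing. The definition includes the identifiability constraints
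$$
\mathbb EX_j=\mu_j,\qquad \operatorname{Var}(X_j)=\sigma_j^2:=\Sigma_{jj}.
$$
The correlation matrix of $\boldsymbol W$ is denoted by $\boldsymbol\Sigma^0$.

### 2.2 Correlation Matrix Estimation

Let $\widehat\rho_{jk}$ and $\widehat\tau_{jk}$ be the sample Spearman's rho and Kendall's tau of coordinates $j$ and $k$. The estimator $\widehat{\mathbf R}$ of $\boldsymbol\Sigma^0$ has unit diagonal and off-diagonal entries
$$
\widehat R_{jk}=2\sin(\pi\widehat\rho_{jk}/6)\qquad\text{or}\qquad \widehat R_{jk}=\sin(\pi\widehat\tau_{jk}/2).
$$
Our results cover both choices. We rely on three classical facts.

**Lemma 1**

*(i) (Sheppard, 1899.) If $(U,V)$ is a centered Gaussian pair with correlation $\rho$, then $\mathbb E[\operatorname{sign}(U)\operatorname{sign}(V)]=\frac2\pi\arcsin\rho$.*

*(ii) (Hoeffding, 1963, Section 5.) Let $T$ be the average of a kernel $h$, with $|h|\le1$, over all ordered $k$-tuples of distinct members of an i.i.d. sample of size $m\ge k$. Then $\mathbb P(|T-\mathbb ET|>u)\le2\exp(-\lfloor m/k\rfloor u^2/2)$ for $u>0$.*

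*(iii) (Bernstein's inequality; Vershynin, 2018, Section 2.8.) Let $\bar\xi$ be the mean of $m$ i.i.d. copies of $\xi$, where $\mathbb E e^{|\xi|/L}\le2$ and $L\ge1$. Then $\mathbb P(|\bar\xi-\mathbb E\xi|>u)\le2\exp(-c_*mu^2/L^2)$ for $0<u\le1$, where $c_*>0$ is an absolute constant.*

## 3. Methods

We observe $n$ i.i.d. labelled points. The label is uniform on $\{0,1\}$, and class $y$ has distribution $NPN(\boldsymbol\mu_y,\boldsymbol\Sigma,f)$. Let $n_y$, $\widehat{\boldsymbol\mu}_y$, $\widehat\sigma_{yj}^2$ and $\widehat{\mathbf R}_y$ be the size, sample mean, sample variances and rank-based correlation matrix of class $y$. Choose any
$$
\widetilde{\mathbf R}_y\in\operatorname*{argmin}_{\mathbf R\succeq0}\|\widehat{\mathbf R}_y-\mathbf R\|_{\max},
$$
and set
$$
\widetilde S_{jk}:=\sum_{y=0}^1\frac{n_y}{n}\widehat\sigma_{yj}\widehat\sigma_{yk}(\widetilde{\mathbf R}_y)_{jk},\qquad 
\nu:=\frac{n_0n_1}{n^2},\qquad 
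\widehat{\boldsymbol\mu}_d:=\widehat{\boldsymbol\mu}_1-\widehat{\boldsymbol\mu}_0 .
$$
For $\lambda_n>0$, a CODA estimator $\widehat{\boldsymbol\beta}$ is any minimizer of the coercive convex function
$$
\tfrac12\boldsymbol\beta^T\widetilde{\mathbf S}\boldsymbol\beta+\tfrac\nu2(\boldsymbol\beta^T\widehat{\boldsymbol\mu}_d-1)^2+\lambda_n\|\boldsymbol\beta\|_1 .
$$
A sample with fewer than two points in some class counts as a failure.

Put $\widetilde{\boldsymbol\Sigma}:=\widetilde{\mathbf S}+\nu\widehat{\boldsymbol\mu}_d\widehat{\boldsymbol\mu}_d^T\succeq0$ and $\lambda:=\lambda_n/\nu$. Expanding the square shows that the vectors $\widehat{\boldsymbol\beta}/\nu$ are exactly the minimizers of
$$
Q(\boldsymbol v):=\tfrac12\boldsymbol v^T\widetilde{\boldsymbol\Sigma}\boldsymbol v-\widehat{\boldsymbol\mu}_d^T\boldsymbol v+\lambda\|\boldsymbol v\|_1. \tag{1}
$$

## 4. Theoretical Properties

Let $\boldsymbol\mu_d:=\boldsymbol\mu_1-\boldsymbol\mu_0\ne\mathbf 0$, and define
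$$
\mathbf C:=\boldsymbol\Sigma+\tfrac14\boldsymbol\mu_d\boldsymbol\mu_d^T,\qquad \boldsymbol\beta^*:=\boldsymbol\Sigma^{-1}\boldsymbol\mu_d,\qquad\boldsymbol\beta^{**}:=\mathbf C^{-1}\boldsymbol\mu_d .
$$
Since $\mathbf C\boldsymbol\beta^*=(1+\frac14\boldsymbol\mu_d^T\boldsymbol\Sigma^{-1}\boldsymbol\mu_d)\boldsymbol\mu_d$, the vector $\boldsymbol\beta^{**}$ is a positive multiple of the Bayes direction $\boldsymbol\beta^*$. Let $S$ be their common support, let $s:=|S|$, and put
$$
\beta^{**}_{\min}:=\min_{j\in S}|\beta^{**}_j|,\qquad D_{\max}:=\|\mathbf C_{SS}^{-1}\|_\infty,\qquad\Delta_{\max}:=\|\boldsymbol\mu_d\|_\infty .
$$
The next two definitions, and Conditions 1 and 2 below, are those of Han et al. (2013).

**Definition 2** *The irrepresentable condition (IC) is $\psi:=\|\mathbf C_{S^cS}\mathbf C_{SS}^{-1}\|_\infty<1$.*

**Definition 3** *A function $g$ belongs to $\mathrm{TF}(K)$ if $\mathbb E|g(Z)|^m\le m!K^m/2$ for every integer $m\ge1$.*

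We first state the recovery theorem in the form in which we prove it.

**Theorem 4 (Sparsity Recovery)** *Assume the IC and the following conditions.*

*Condition 1: $\lambda_n<\min\{3\beta^{**}_{\min}/(64D_{\max}),\ 3\Delta_{\max}/32\}$.*

*Condition 2: For all $j$ and $y$, we have $1/\sigma_{\max}<\sigma_j<\sigma_{\max}$, $|\mu_{yj}|\le\sigma_{\max}$ and $g_j^2\in\mathrm{TF}(K)$.*

*Define*
$$
M:=\max\{1,\ sD_{\max}\Delta_{\max}\},\qquad t:=\frac{(1-\psi)\lambda_n}{2M}. \tag{2}
$$
*There is a constant $c>0$, depending only on $K$ and $\sigma_{\max}$, such that the following holds for every $n$. With probability at least $1-2d\exp(-cnt^2)$, every CODA estimator satisfies*
$$
\operatorname{sign}(\widehat{\boldsymbol\beta})=\operatorname{sign}(\boldsymbol\beta^{**})\qquad\text{and}\qquad\|\widehat{\boldsymbol\beta}/\nu-\boldsymbol\beta^{**}\|_\infty\le8D_{\max}\lambda_n. \tag{3}
$$

To compare this with the original statement, let $\omega:=\beta^{**}_{\min}/(\Delta_{\max}D_{\max})$, and let $\varepsilon$ satisfy
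$$
\begin{aligned}
64\pi\sqrt{\frac{\log d}{n\log2}}\le\varepsilon<\min\Big\{&1,\ \frac{1-\psi}{2D_{\max}},\ \frac{2\lambda_n(1-\psi)}{D_{\max}(4\lambda_n+(1+\psi)\Delta_{\max})},\\
&\frac{\omega}{(3+\omega)D_{\max}},\ \frac{\Delta_{\max}\omega}{6+2\omega},\ \frac{4\lambda_n}{D_{\max}\Delta_{\max}},\ 8\lambda_n^2\Big\}.
\end{aligned}\tag{4}
$$
Define
$$
\begin{aligned}
A&:=2ds\exp\Big(-\frac{c_0n\varepsilon^2}{s^2}\Big)+2d\exp\Big(-\frac{4c_1n\lambda_n^2(1-\psi-2\varepsilon D_{\max})^2}{(1+\psi)^2}\Big),\\
B_\kappa&:=2s^2\exp\Big(-\frac{c_0n\varepsilon^2}{s^2}\Big)+2s\exp(-\kappa c_1n\varepsilon^2),\\
C&:=2s^2\exp\Big(-\frac{c_0n\delta^2}{4s^2}\Big),\qquad D:=2\exp(-n/8).
\end{aligned}
$$
Theorem 11 of Han et al. (2013) assumes the hypotheses of Theorem 4, Equation (4), and
$$
\lambda_{\min}(\mathbf C_{SS})>\delta\ge128\pi s\sqrt{\log d/(n\log2)}.
$$
It makes two assertions for large enough $n$:

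- Some CODA estimator has support $S$ with probability at least $1-A-B_1-C-D$.
- The bound $\|\widehat{\boldsymbol\beta}/\nu-\boldsymbol\beta^{**}\|_\infty\le228D_{\max}\lambda_n$ holds with probability at least $1-B_1-D$.

There, $c_0$ and $c_1$ depend only on the transformations, with $\sigma_{\max}$ treated as a fixed constant. The next theorem puts Theorem 4 in this form.

**Theorem 5** *Assume the hypotheses of Theorem 4 and Equation (4), and take $c_0=c_1=c/(64\sigma_{\max}^2)$. Let $\kappa=1$ if $sD_{\max}\Delta_{\max}\ge1$, and let $\kappa=1-\psi$ otherwise.*

*(i) For every $n$, Equation (3) holds with probability at least $1-A$.*

*(ii) For large enough $n$, Equation (3) holds with probability at least $1-B_\kappa$. Precisely, it suffices that $cnt^2\ge2\log d$. This is automatic if $A\le1$, and also if $n\ge M^4\log d/(c^2(1-\psi)^4)$.*

**Remark 6** Part (i) strengthens the first assertion. Part (ii) strengthens the second when $sD_{\max}\Delta_{\max}\ge1$. If the constants may depend on $\psi$, then renaming $(1-\psi)c_1$ as $c_1$ gives both assertions exactly as printed, in all cases.

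If the constants may not depend on $\psi$, the second assertion is false. The next proposition shows this, and shows that $1-\psi$ cannot be replaced by a factor of larger order as $\psi\to1$.

**Proposition 7** *Let $d=3$, $s=2$ and $\sigma_{\max}=2$. There are fixed $g_1,g_2,g_3$, $K$ and $L_1$ with the following property. For every $\psi<1$ close enough to 1, there is a model with these transformations and this value of $\psi$, and there are $\lambda_n,\varepsilon,\delta$ independent of $n$, such that for all large $n$ the hypotheses of the original theorem hold and*
$$
\mathbb P\big(\text{every CODA estimator has }\|\widehat{\boldsymbol\beta}/\nu-\boldsymbol\beta^{**}\|_\infty>228D_{\max}\lambda_n\big)\ge\exp\big(-L_1(1-\psi)n\varepsilon^2\big).
$$
*For any $c_0,c_1>0$, the right side exceeds $B_1+D$ for all large $n$ once $L_1(1-\psi)<\min\{c_0/4,\,c_1,\,1/8\}$.*

**Remark 8** Appendix E of Han et al. (2013) derives the $\ell_\infty$ bound on the event that no irrelevant feature is selected. The term $A$, which pays for that event, is missing from their second assertion. The bound with $A$ included follows from Theorem 5(i). Their Theorem 15 on classification assumes $A\to0$, so this correction does not affect it.

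The asymptotic statement, Corollary 13 of Han et al. (2013), follows directly.

**Corollary 9** *Assume the hypotheses of Theorem 4, with $K,\sigma_{\max},D_{\max},\Delta_{\max}$ and $\psi$ fixed. If $(s/\lambda_n)\sqrt{\log d/n}\to0$, then Equation (3) holds with probability tending to one.*

**Proof** By Equation (2), $t$ is at least a constant multiple of $\lambda_n/s$. Hence $nt^2/\log d\to\infty$. ■

## 5. Discussions

The proof of Theorem 4 consists of the two lemmas in Appendix A. Together with the substitution in Appendix B, they replace Lemmas 5, 22, 23, 25, 27 and 28 and Appendix E of Han et al. (2013). They also replace the bounds imported there from Liu et al. (2012) and Mai et al. (2012).

The main saving is that only the population matrix $\mathbf C_{SS}$ is inverted. As a result, the proof needs no eigenvalue condition, no sample irrepresentable condition, and no separate events for false positives and false negatives. The scaling $n\gg s^2\log d/\lambda_n^2$ is the same as in the original theorem.

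## Appendix A. Proof of Theorem 4

With $t$ as in Equation (2), define the event
$$
\mathcal E:=\big\{\nu\ge3/16,\quad\|\widehat{\boldsymbol\mu}_d-\boldsymbol\mu_d\|_\infty\le t,\quad\|\widetilde{\boldsymbol\Sigma}-\mathbf C\|_{\max}\le t\big\}.
$$
The theorem follows at once from the next two lemmas, both stated under its hypotheses.

**Lemma 10** *On $\mathcal E$, every CODA estimator satisfies Equation (3).*

**Proof** Since $3/16\le\nu\le1/4$, Condition 1 and Equation (2) give
$$
\lambda\le16\lambda_n/3<\Delta_{\max}/2,\qquad tM\le(1-\psi)\lambda/8. \tag{5}
$$
Let $\boldsymbol b$ be any minimizer of $Q$ among vectors supported in $S$; one exists by coercivity. Put
$$
\boldsymbol r:=\widehat{\boldsymbol\mu}_d-\widetilde{\boldsymbol\Sigma}\boldsymbol b,\qquad 
\boldsymbol w:=(\widehat{\boldsymbol\mu}_d-\boldsymbol\mu_d)-(\widetilde{\boldsymbol\Sigma}-\mathbf C)\boldsymbol b,\qquad \theta:=\|\boldsymbol w\|_\infty .
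$$
Optimality gives $|r_j|\le\lambda$ and $r_jb_j=\lambda|b_j|$ for $j\in S$. Since $\mathbf C\boldsymbol\beta^{**}=\boldsymbol\mu_d$, we have the identity
$$
\mathbf C(\boldsymbol b-\boldsymbol\beta^{**})=\boldsymbol w-\boldsymbol r .
$$
The vector $\boldsymbol b-\boldsymbol\beta^{**}$ is supported in $S$. The rows in $S$ therefore give $(\boldsymbol b-\boldsymbol\beta^{**})_S=\mathbf C_{SS}^{-1}(\boldsymbol w-\boldsymbol r)_S$, and the other rows give $(\boldsymbol w-\boldsymbol r)_{S^c}=\mathbf C_{S^cS}\mathbf C_{SS}^{-1}(\boldsymbol w-\boldsymbol r)_S$. Hence
$$
\|\boldsymbol b-\boldsymbol\beta^{**}\|_\infty\le D_{\max}(\lambda+\theta),\qquad\|\boldsymbol r_{S^c}\|_\infty\le\theta+\psi(\lambda+\theta). \tag{6}
$$

We now bound $\theta$. From $\boldsymbol\beta^{**}_S=\mathbf C_{SS}^{-1}(\boldsymbol\mu_d)_S$ we get $\|\boldsymbol\beta^{**}\|_\infty\le D_{\max}\Delta_{\max}$. The definition of $\boldsymbol w$ and Equations (6) and (5) then give
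$$
\theta\le t+ts\|\boldsymbol b\|_\infty\le t+tsD_{\max}(\Delta_{\max}+\lambda+\theta)\le tM\Big(\frac52+\frac{\theta}{2\lambda}\Big)\le\frac{5(1-\psi)\lambda+\theta}{16}.
$$
Thus $\theta\le(1-\psi)\lambda/3$, and Equation (6) yields
$$
\|\boldsymbol b-\boldsymbol\beta^{**}\|_\infty\le\tfrac43D_{\max}\lambda\le8D_{\max}\lambda_n<\beta^{**}_{\min},\qquad\|\boldsymbol r_{S^c}\|_\infty<\lambda. \tag{7}
$$
In particular, $\operatorname{sign}(\boldsymbol b)=\operatorname{sign}(\boldsymbol\beta^{**})$.

Finally, for every $\boldsymbol v\in\mathbb R^d$,
$$
Q(\boldsymbol v)-Q(\boldsymbol b)=\tfrac12(\boldsymbol v-\boldsymbol b)^T\widetilde{\boldsymbol\Sigma}(\boldsymbol v-\boldsymbol b)+\sum_{j=1}^d(\lambda|v_j|-r_jv_j).
$$
All terms on the right are nonnegative, and the sum is positive if $\boldsymbol v_{S^c}\ne\mathbf 0$. So every global minimizer $\widehat{\boldsymbol\beta}/\nu$ is supported in $S$. It is therefore an admissible choice of $\boldsymbol b$, and Equation (7) applies to it. ■

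**Lemma 11** *We have $\mathbb P(\mathcal E^c)\le2d\exp(-cnt^2)$, where $c>0$ depends only on $K$ and $\sigma_{\max}$.*

**Proof** All constants in this proof, including those in $O(\cdot)$, depend only on $K$ and $\sigma_{\max}$.

*Marginals.* Summing the exponential series under Condition 2 gives $\mathbb E\exp(g_j(Z)^2/(2K))\le3/2$. For any $z$, monotonicity gives $|g_j|\ge|g_j(z)|$ on one of the intervals $[z-1,z]$ and $[z,z+1]$. Therefore
$$
\exp\big(g_j(z)^2/(2K)\big)\,\phi(|z|+1)\le3/2,
$$
so $g_j(z)^2=O(1+z^2)$. In class $y$, the variable $X_j$ is distributed as $g_j(\mu_{yj}+\sigma_jZ)$. Hence Lemma 1(iii) applies to $X_j$ and to $X_j^2$, with $L=O(1)$.

*Ranks.* Consider a class with observations $\boldsymbol x_1,\dots,\boldsymbol x_m$, where $m\ge3$. For $j\ne k$, let
$$
h(\boldsymbol x,\boldsymbol x',\boldsymbol x''):=\operatorname{sign}(x_j-x_j')\operatorname{sign}(x_k-x_k'').
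$$
Then $\widehat\tau_{jk}$ is the average of $h(\boldsymbol x_i,\boldsymbol x_{i'},\boldsymbol x_{i'})$ over $i\ne i'$. Let $T_{jk}$ be the average of $h$ over ordered triples of distinct observations. The transformations preserve the signs of differences, so Lemma 1(i) gives
$$
\sin\big(\tfrac\pi2\mathbb E\widehat\tau_{jk}\big)=\Sigma^0_{jk}=2\sin\big(\tfrac\pi2\mathbb ET_{jk}\big). \tag{8}
$$
Almost surely there are no ties. The centered rank of $x_{ij}$ is then $\frac12\sum_{i'}\operatorname{sign}(x_{ij}-x_{i'j})$, and the squared centered ranks sum to $(m^3-m)/12$. Hence
$$
\widehat\rho_{jk}=\frac3{m^3-m}\sum_{i,i',i''}h(\boldsymbol x_i,\boldsymbol x_{i'},\boldsymbol x_{i''})=\frac{3(m-2)T_{jk}+3\widehat\tau_{jk}}{m+1}=3T_{jk}+O(1/m). \tag{9}
$$

*The union bound.* Call the following statistics *basic*: the proportion $n_1/n$ and, in each class, the sample means of $X_j$ and $X_j^2$ and the averages $\widehat\tau_{jk}$ and $T_{jk}$ for $j<k$. There are at most $5d^2$ of them. For $n^{-1/2}\le u\le1/4$, let $\mathcal G_u$ be the event that each is within $u$ of its population value.

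If $|n_1/n-1/2|\le u$, then $\nu\ge3/16$ and both classes have at least $n/4\ge4$ points. Apply Lemma 1 to $n_1/n$ and then, conditionally on such labels, to the other basic statistics. For some constant $0<c'\le1$, this gives
$$
\mathbb P(\mathcal G_u^c)\le10d^2\exp(-c'nu^2).
$$

On $\mathcal G_u$, Equations (8) and (9) give $\|\widehat{\mathbf R}_y-\boldsymbol\Sigma^0\|_{\max}=O(u)$. Since $\boldsymbol\Sigma^0$ is feasible for the projection,
$$
\|\widetilde{\mathbf R}_y-\boldsymbol\Sigma^0\|_{\max}\le2\|\widehat{\mathbf R}_y-\boldsymbol\Sigma^0\|_{\max}=O(u).
$$
Also $|\widehat\sigma_{yj}-\sigma_j|\le|\widehat\sigma_{yj}^2-\sigma_j^2|/\sigma_j=O(u)$. Each entry $\widetilde\Sigma_{jk}$ is one fixed polynomial in $n_1/n$ and the estimated means, standard deviations and projected correlations of coordinates $j$ and $k$. At their population values, which are bounded, this polynomial equals $C_{jk}$. So there is a constant $L_0\ge\sigma_{\max}$ such that, on $\mathcal G_u$,
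$$
\|\widehat{\boldsymbol\mu}_d-\boldsymbol\mu_d\|_\infty\le L_0u,\qquad\|\widetilde{\boldsymbol\Sigma}-\mathbf C\|_{\max}\le L_0u. \tag{10}
$$

Take $u=t/L_0$. This is below $1/4$, because $t<3\Delta_{\max}/64$ and $\Delta_{\max}\le2\sigma_{\max}$. We obtain $\mathbb P(\mathcal E^c)\le10d^2\exp(-c'nu^2)$, a bound that holds trivially if $u<n^{-1/2}$. A probability is at most its own fourth root, and $(10d^2)^{1/4}\le2d$. The lemma follows with $c=c'/(4L_0^2)$. ■

## Appendix B. Proof of Theorem 5

Condition 2 forces $\sigma_{\max}>1$, so $c_0=c_1\le c/64$. We claim that
$$
A\ge2d\exp(-cnt^2/4),\qquad B_\kappa\ge2\exp(-cnt^2/2). \tag{11}
$$

Suppose that $sD_{\max}\Delta_{\max}\ge1$. The third upper bound in Equation (4) gives $\varepsilon<4st$, so $c_0\varepsilon^2/s^2\le ct^2/4$. The first terms of $A$ and $B_\kappa$ then give Equation (11).

Suppose instead that $sD_{\max}\Delta_{\max}<1$, so that $(1-\psi)\lambda_n=2t$. Since $0<1-\psi-2\varepsilon D_{\max}\le1-\psi$, the second term of $A$ is at least $2d\exp(-16c_1nt^2)\ge2d\exp(-cnt^2/4)$. For $j\in S$ we have
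$$
D_{\max}\ge(\mathbf C_{SS}^{-1})_{jj}\ge1/C_{jj}\ge1/(2\sigma_{\max}^2).
$$
Multiplying the second and last upper bounds in Equation (4) therefore gives
$$
(1-\psi)\varepsilon^2<\frac{4(1-\psi)^2\lambda_n^2}{D_{\max}}\le32\sigma_{\max}^2t^2 .
$$
So the second term of $B_\kappa$ is at least $2\exp(-cnt^2/2)$. This proves Equation (11).

By Equation (11), the failure bound $2d\exp(-cnt^2)$ of Theorem 4 is always at most $A$. It is at most $B_\kappa$ when $cnt^2\ge2\log d$. Equation (11) also shows that $A\le1$ implies this last condition.

Finally, Equation (4) gives $\lambda_n^2>\varepsilon/8\ge8\sqrt{\log d/n}$. Hence
$$
cnt^2\ge2c(1-\psi)^2\sqrt{n\log d}\,/M^2,
$$
which is at least $2\log d$ when $n\ge M^4\log d/(c^2(1-\psi)^4)$. ■

## Appendix C. Proof of Proposition 7

This appendix is not used in the proofs above. The argument is a standard change of measure.

*The model.* Let $g_1$ and $g_2$ be the identity. Let $g_3(z)$ be the positive multiple of $z+\tanh z$ with $\mathbb Eg_3(Z)^2=1$. Each $|g_j(z)|$ is at most a constant times $|z|$, so $g_j^2\in\mathrm{TF}(K)$ for a fixed $K$. For small $a>0$, put $\psi=1-a^2$ and
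$$
\boldsymbol\mu_0=\mathbf 0,\qquad\boldsymbol\mu_1=(a,0,0)^T,\qquad
\boldsymbol\Sigma=\begin{pmatrix}1&-1/2&-\psi/2\\-1/2&1&\psi\\-\psi/2&\psi&1\end{pmatrix}\succ0 .
$$
The transformations preserve means and variances in both classes. Direct calculation gives
$$
\boldsymbol\beta^*=a(4/3,\,2/3,\,0)^T,\qquad S=\{1,2\},\qquad \mathbf C_{S^cS}\mathbf C_{SS}^{-1}=(0,\psi),\qquad\Delta_{\max}=a.
$$
As $a\to0$, we have $D_{\max}\to2$, $\boldsymbol\beta^{**}/a\to(4/3,2/3,0)^T$ and $\omega\to1/3$.

Take $\lambda_n=a/1000$, $\varepsilon=\lambda_n^2$ and $\delta=1/4$. As $a\to0$, the seven upper bounds in Equation (4) are asymptotic to
$$
1,\quad a^2/4,\quad a^2/2004,\quad1/20,\quad a/20,\quad1/500,\quad8\varepsilon,
$$
and the bound in Condition 1 is asymptotic to $a/64$. Also $\lambda_{\min}(\mathbf C_{SS})\ge1/2$. So for each small $a$, all hypotheses hold for large $n$. Moreover, $228D_{\max}\lambda_n<\beta_2^{**}$ for small $a$, because $0.456<2/3$.

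*The change of measure.* Let $P$ be the law of one labelled observation. Let $\eta=Ha^3$, where the constant $H$ is chosen below and $a$ is then taken small. The constants in $O(\cdot)$ depend on none of $a$, $H$ and $n$. Define
$$
\frac{dP'}{dP}(\boldsymbol x,y):=1+\eta\,y\operatorname{sign}(x_3-x_2).
$$
In each class, $(X_2,X_3)$ is symmetric about the origin. Hence $P'$ is a probability law with uniform labels.

Under $P'$, each basic statistic converges in probability to its $P'$-population value, by the law of large numbers and Lemma 1(ii). That value is within $O(\eta)$ of the $P$-population value, because the density lies in $[1-\eta,1+\eta]$. In addition, $(\widehat{\boldsymbol\mu}_d)_3-(\widehat{\boldsymbol\mu}_d)_2$ converges to $\eta\,\mathbb E_P|X_3-X_2|$. As $a\to0$,
$$
\mathbb E_P|X_3-X_2|\to\mathbb E|g_3(Z)-Z|=:2\gamma>0 .
$$
Equation (10) is a deterministic consequence of $\mathcal G_u$ for samples without ties. So there is a fixed $L_2$ such that, for each small $a$, the event
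$$
\mathcal F:=\big\{\|\widetilde{\boldsymbol\Sigma}-\mathbf C\|_{\max}\le L_2\eta,\quad(\widehat{\boldsymbol\mu}_d)_3-(\widehat{\boldsymbol\mu}_d)_2\ge\gamma\eta\big\}
$$
satisfies $P'^{\,n}(\mathcal F)\to1$.

By the Cauchy–Schwarz inequality, $P'^{\,n}(\mathcal F)^2\le P^n(\mathcal F)(1+\eta^2/2)^n$. Therefore, for large $n$,
$$
P^n(\mathcal F)\ge\exp(-n\eta^2)=\exp\big(-L_1(1-\psi)n\varepsilon^2\big),\qquad L_1:=10^{12}H^2 .
$$

*Failure on $\mathcal F$.* Suppose that on $\mathcal F$ some minimizer $\boldsymbol b$ of Equation (1) has $\|\boldsymbol b-\boldsymbol\beta^{**}\|_\infty\le228D_{\max}\lambda_n$. Then $b_2>0$ and $\|\boldsymbol b\|_1=O(a)$. With $\boldsymbol r=\widehat{\boldsymbol\mu}_d-\widetilde{\boldsymbol\Sigma}\boldsymbol b$, optimality gives $r_2=\lambda\ge r_3$.

On the other hand, rows 2 and 3 of $\mathbf C$ differ by at most $a^2$ in each entry. Hence
$$
r_3-r_2\ge\gamma\eta-(a^2+2L_2\eta)\|\boldsymbol b\|_1\ge a^3\big(\gamma H-O(1)-O(aH)\big).
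$$
The right side is positive if we fix $H$ large and then take $a$ small. This contradiction shows that every CODA estimator violates the error bound on $\mathcal F$. ■
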